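\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\II}{\mathbf{I}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\Lam}{\mathbf{\Lambda}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\QAIC}{\mathbf{QAIC}}
\newcommand{\QCV}{\mathbf{QCV}}
\newcommand{\as}[1]{\textbf{[#1]}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title[Unbiased information criteria of SEM with jumps]{Sharp conditions for unbiased Akaike-type information criteria of SEM for jump-diffusion processes}
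\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
In structural equation modeling (SEM) for jump-diffusion processes, models are compared through a quasi-likelihood that discards the increments larger than $Dh_n^{\rho}$. Kusano and Uchida proved that the resulting quasi-AIC is asymptotically unbiased if the model is correctly specified, the jumps have finite activity and $3/8\leq\rho<1/2$. We determine the exact range of validity, and we allow infinite activity and misspecified models. For L\'evy jumps, possibly of infinite variation, the condition is $\int_{|x|\leq r}|x|^4\nu(dx)=o(r^{1/\rho})$. It can hold even when the estimator is not $\sqrt n$-consistent. We then show that a cross-validated criterion is asymptotically unbiased for every $\rho\in(0,1/2)$ under stable-like L\'evy jumps of any index. For state-dependent jumps of index $\beta$ it is asymptotically unbiased if $\rho>1/(4-2\beta)$, and otherwise no criterion is asymptotically unbiased on this class.
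\end{abstract}
\maketitle

\section{Introduction}
This paper concerns the bias of information criteria in structural equation modeling (SEM) for processes with jumps. We begin with the true model, on a stochastic basis $(\Omega,\cF,(\cF_t)_{t\geq0},\PP)$. The $p_1$ and $p_2$-dimensional observable processes are linked to latent processes by
\begin{align*}
X_{1,t}=\Lam_{1,0}\xi_t+\delta_t,\qquad X_{2,t}=\Lam_{2,0}\eta_t+\varepsilon_t,\qquad
\eta_t=\mathbf B_0\eta_t+\mathbf\Gamma_0\xi_t+\zeta_t .
\end{align*}
The matrices $\Lam_{1,0}$ and $\Lam_{2,0}$ have full column rank, and $\mathbf\Psi_0=\mathbb I-\mathbf B_0$ is invertible. With $p=p_1+p_2$, $X_t=(X_{1,t}^\top,X_{2,t}^\top)^\top$ and $\Xi_t=(\xi_t^\top,\delta_t^\top,\varepsilon_t^\top,\zeta_t^\top)^\top$, this reads
\begin{align*}
X_t=\mathbf M_0\Xi_t,\qquad
\mathbf M_0=\begin{pmatrix}\Lam_{1,0}&\mathbb I&0&0\\ \Lam_{2,0}\mathbf\Psi_0^{-1}\mathbf\Gamma_0&0&\mathbb I&\Lam_{2,0}\mathbf\Psi_0^{-1}\end{pmatrix}.
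\end{align*}
Each of $\xi,\delta,\varepsilon,\zeta$ consists of a drift, a Brownian part with constant volatility matrix, and jumps. The four Brownian parts are independent. Hence
\begin{align}
X_t=X_0+\int_0^ta_s\,ds+\Sig_0^{1/2}W_t+J_t,\qquad
\Sig_0=\mathbf M_0\Diag(\Sig_{\xi\xi,0},\Sig_{\delta\delta,0},\Sig_{\varepsilon\varepsilon,0},\Sig_{\zeta\zeta,0})\mathbf M_0^\top,\label{model}
\end{align}
where $W$ is a $p$-dimensional standard $(\cF_t)$-Wiener process and $J$ is the jump part. We assume that $\Sig_0$ is positive definite. Our results use only the representation \eqref{model}. The data are $\mathbb X_n=\{X_{t_i^n}\}_{i=0}^n$ with $t_i^n=ih_n$ and a fixed horizon $T=nh_n$.

We turn to the candidate models. In Model $m\in\{1,\ldots,M\}$, the unknown entries of the loading and volatility matrices form a vector $\theta_m$ in a bounded open set $\Theta_m\subset\mathbb R^{q_m}$. The second formula in \eqref{model} then defines a smooth map $\theta_m\mapsto\Sig_m(\theta_m)$. We require it to extend continuously to $\bar\Theta_m$ with positive definite values. Model $m$ is correctly specified if $\Sig_0\in\Sig_m(\Theta_m)$; this is not assumed in general. The drift and the jumps are unknown nuisances.

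An application of SEM usually involves several competing path diagrams, and information criteria are the usual means of choosing among them. For independent data, AIC corrects the maximized log-likelihood by the number of parameters. Takeuchi \cite{Takeuchi} found the correction for misspecified models, and Stone \cite{Stone} related these criteria to cross-validation. The bias of cross-validation is studied in Yanagihara et al.\ \cite{YTM}. For high-frequency data, Uehara \cite{Uehara} derived an Akaike-type criterion for ergodic diffusions with finite-activity jumps. Eguchi and Masuda \cite{EM1} treated ergodic L\'evy driven equations without truncation, where the penalty for the scale parameter diverges at the order $h_n^{-1}$. In \cite{EM2} they gave Schwarz-type criteria that are robust to finite-activity jumps.

Kusano and Uchida obtained a quasi-AIC (QAIC) of SEM for continuous diffusions in \cite{KUaic}. They introduced jumps in \cite{KUjump}, using the threshold method of, e.g., Shimizu and Yoshida \cite{SY}. The work closest to ours is Kusano and Uchida \cite{KU}. Its Theorem 2 states that the maximized threshold quasi-log-likelihood has bias $q_m+o(1)$, provided that the model is correctly specified, the jumps have finite activity, and the threshold $Dh_n^\rho$ satisfies $\rho\in[3/8,1/2)$. The sequel \cite{KUbic} keeps these assumptions on the jumps, takes $\rho\in[1/3,1/2)$, and studies a quasi-BIC and the overfitting probability of QAIC. We know of no evaluation of this bias beyond the setting of \cite{KU}.

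The proof in \cite{KU} rests on the convergence of moments of the $\sqrt n$-normalized estimator, obtained from the large deviation inequality of Yoshida \cite{Yoshida}. This route is closed for highly active jumps, because threshold estimators then converge more slowly; see Mancini \cite{Mancini} and Jacod and Todorov \cite{JT}. We use instead the fact that the bias is a covariance, as in Efron \cite{Efron}. It is therefore insensitive to the non-random error caused by undetected jumps. This leads to three results.
\begin{itemize}
\item We give sharp conditions for the bias to be $q_m+o(1)$, and we find its limit for misspecified models (Theorem \ref{thm1}). For jumps of the type studied in \cite{KU}, the exact range is $1/5<\rho<1/2$. L\'evy jumps of infinite variation are covered.
\item We show that a cross-validated criterion remains asymptotically unbiased in regimes where the bias of QAIC diverges (Theorem \ref{thm2}).
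\item We show that, for state-dependent jumps, no statistic is asymptotically unbiased in a larger range than this criterion (Theorem \ref{thm3}).
\end{itemize}

The paper proceeds as follows. Section \ref{sec2} lists the notation and assumptions, and Section \ref{sec3} states the results. Section \ref{sec4} works out examples, including the model of \cite{KU}. The proofs are in Section \ref{sec5}, except for one lemma that is proved in the Appendix.

\section{Notation and Assumptions}\label{sec2}
We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $\mathbb I$ for an identity matrix, and $\|\cdot\|_k$ for the $L^k(\PP)$-norm. Set $\beta_+=\max\{\beta,0\}$ and $\partial_j=\partial/\partial\theta_m^{(j)}$. For a process $U$, let $\Delta_i^nU=U_{t_i^n}-U_{t_{i-1}^n}$ and $\Delta U_t=U_t-U_{t-}$. Define
\begin{align*}
\HH_m(\theta_m)=-\frac12\tr\bigl(\Sig_m(\theta_m)^{-1}\Sig_0\bigr)-\frac12\log\det\Sig_m(\theta_m).
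\end{align*}
Below, $\kappa\geq1$ denotes some progressively measurable process with $\sup_{t\leq T}\|\kappa_t\|_k<\infty$ for all $k\geq1$. The first assumption concerns the drift.
\begin{enumerate}
\item[\as{D}] The process $a$ is c\`adl\`ag and adapted, $|a_t|\leq\kappa_t$, and $\E[|a_t-a_s|^2|\cF_s]\leq\kappa_s^2(t-s)$ for $0\leq s\leq t\leq T$.
\end{enumerate}
The jumps are either state-dependent or of L\'evy type.
\begin{enumerate}
\item[\as{S$_\beta$}] ($-\infty<\beta<1$.) We have $J_t=\sum_{s\leq t}\Delta J_s$, and the jump measure of $J$ has a compensator $F_t(dx)dt$ with
\begin{align*}
F_t(|x|>1)\leq\kappa_t,\qquad\int_{|x|\leq r}|x|F_t(dx)\leq\kappa_tr^{1-\beta}\quad(0<r\leq1).
\end{align*}
\item[\as{L$_\beta$}] ($1\leq\beta<2$.) The pair $(W,J)$ is an $(\cF_t)$-L\'evy process. The process $J$ has triplet $(0,0,\nu)$ for the truncation function $x\one_{\{|x|\leq1\}}$, and $\int(|x|^\beta\wedge1)\nu(dx)<\infty$.
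\end{enumerate}
In one statement we add a bound on the radial density of $\nu$.
\begin{enumerate}
\item[\as{R$_\beta$}] There is a finite measure $\sigma$ on the unit sphere such that $\nu(B)\leq\int\!\int_0^\infty\one_B(re)r^{-1-\beta}dr\,\sigma(de)$ for all Borel sets $B$ in some neighborhood of the origin.
\end{enumerate}
The last two conditions concern Model $m$.
\begin{enumerate}
\item[\as{I}] $\HH_m$ has a unique maximizer $\bar\theta_m$ on $\bar\Theta_m$, this point lies in $\Theta_m$, and $\II_m=-\partial^2_{\theta_m}\HH_m(\bar\theta_m)$ is positive definite.
\item[\as{F}] $\Sig_m(\bar\theta_m)$ is a linear combination of $\partial_1\Sig_m(\bar\theta_m),\ldots,\partial_{q_m}\Sig_m(\bar\theta_m)$.
\end{enumerate}
\begin{remark}
A constant drift can be moved from $J$ to $a$. Thus \as{L$_\beta$} holds, for some $\beta$, for L\'evy jumps of any Blumenthal--Getoor index below $2$. A negative $\beta$ in \as{S$_\beta$} means that the activity is finite and that small jumps are rare. Condition [B1] of \cite{KU} implies \as{I}. Condition \as{F} is used only to prove necessity. It holds if every entry of the latent volatility matrices is either zero or a free parameter, since $\Sig_m$ is linear in these entries.
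\end{remark}

\section{Main results}\label{sec3}
Fix $D>0$ and $\rho\in(0,1/2)$, and set $u_n=Dh_n^\rho$. We use the quasi-log-likelihood of \cite{KU}, namely $\HH_{m,n}(\mathbb X_n,\theta_m)=\sum_{i=1}^n\ell_{m,n}(\Delta_i^nX,\theta_m)$ with
\begin{align*}
\ell_{m,n}(x,\theta_m)=-\frac12\Bigl\{h_n^{-1}x^\top\Sig_m(\theta_m)^{-1}x+\log\det\Sig_m(\theta_m)\Bigr\}\one_{\{|x|\leq u_n\}}.
\end{align*}
Let $\hat\theta_{m,n}=\hat\theta_{m,n}(\mathbb X_n)$ be a measurable maximizer over $\bar\Theta_m$, and let $\mathbb Z_n$ be an independent copy of $\mathbb X_n$. The quantity to be estimated, and the bias of its plug-in estimator, are
\begin{align*}
\TT_{m,n}=\E_{\mathbb X_n}\Bigl[\E_{\mathbb Z_n}\bigl[\HH_{m,n}(\mathbb Z_n,\hat\theta_{m,n}(\mathbb X_n))\bigr]\Bigr],\qquad
\bb_{m,n}=\E\bigl[\HH_{m,n}(\mathbb X_n,\hat\theta_{m,n})\bigr]-\TT_{m,n}.
\end{align*}
A criterion is asymptotically unbiased if its expectation is $-2\TT_{m,n}+o(1)$. For
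\begin{align*}
\QAIC_n(m)=-2\HH_{m,n}(\mathbb X_n,\hat\theta_{m,n})+2q_m,
\end{align*}
this means $\bb_{m,n}\to q_m$.

Under \as{I}, put $P_{m,j}=(\Sig_m^{-1}(\partial_j\Sig_m)\Sig_m^{-1})(\bar\theta_m)$. Define the vector $\mathbf s_m(x)$ and the matrix $\mathbf V_m$ by
\begin{align*}
\mathbf s_m(x)^{(j)}=\frac12x^\top P_{m,j}x,\qquad(\mathbf V_m)_{jk}=\frac12\tr(P_{m,j}\Sig_0P_{m,k}\Sig_0),
\end{align*}
and set
\begin{align*}
\tau_m=\tr(\II_m^{-1}\mathbf V_m),\qquad Q_m(x)=\mathbf s_m(x)^\top\II_m^{-1}\mathbf s_m(x).
\end{align*}
The number $\tau_m$ is Takeuchi's trace. If Model $m$ is correctly specified, then $\Sig_m(\bar\theta_m)=\Sig_0$ and $\II_m=\mathbf V_m$, so that
\begin{align*}
\tau_m=q_m .
\end{align*}
Under \as{L$_\beta$}, we write
\begin{align*}
K_f(r)=\int_{|x|\leq r}f(x)\nu(dx),\qquad K(r)=\int_{|x|\leq r}|x|^4\nu(dx).
\end{align*}
Our first theorem describes the bias.

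\begin{theorem}\label{thm1}
Suppose that \as{D} and \as{I} hold.
\begin{enumerate}
\item[(a)] If \as{S$_\beta$} holds and
\begin{align}
\rho>\max\Bigl\{\frac1{4-\beta},\frac1{4-2\beta}\Bigr\},\label{condS}
\end{align}
then $\bb_{m,n}=\tau_m+o(1)$ as $n\to\infty$.
\item[(b)] Let \as{L$_\beta$} hold. If
\begin{align}
K(r)=o(r^{1/\rho})\quad\text{as }r\downarrow0,\label{condL}
\end{align}
then $\bb_{m,n}=\tau_m+o(1)$. Under \as{F}, condition \eqref{condL} is also necessary for this conclusion.
\item[(c)] Let \as{L$_\beta$} hold. If $K(r)=O(r^{4-\gamma})$ and $r^{\gamma-4}K_{Q_m}(r)\to k_m$ as $r\downarrow0$ for some $\gamma<2$, then for every $\rho\in(0,1/2)$,
\begin{align*}
\bb_{m,n}=\tau_m+o(1)+\bigl(k_m+o(1)\bigr)D^{4-\gamma}h_n^{\rho(4-\gamma)-1}.
\end{align*}
\end{enumerate}
\end{theorem}

Part (a) with $\beta=0$ contains Theorem 2 of \cite{KU}; see Section \ref{exKU}. By part (c), outside the range \eqref{condL} the right penalty depends on the unknown $\nu$ and may diverge. We therefore estimate it from the data. Let $\hat\theta_{m,n}^{(-i)}$ be a measurable maximizer of $\sum_{j\neq i}\ell_{m,n}(\Delta_j^nX,\cdot)$ over $\bar\Theta_m$. Following the leave-one-out principle \cite{Stone}, define
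\begin{align*}
\QCV_n(m)=-2\sum_{i=1}^n\ell_{m,n}\bigl(\Delta_i^nX,\hat\theta_{m,n}^{(-i)}\bigr).
\end{align*}
The increments are dependent, and the penalty to be estimated may grow like a power of $n$. Nevertheless the absolute error tends to zero.

\begin{theorem}\label{thm2}
Suppose that \as{D} and \as{I} hold. Let $\rho\in(0,1/2)$ and $\epsilon>0$ be arbitrary.
\begin{enumerate}
\item[(a)] Under \as{S$_\beta$},
\begin{align*}
\E[\QCV_n(m)]+2\TT_{m,n}=O\Bigl(n^\epsilon\bigl\{n^{-1/2}+\sqrt n\,u_n^{2-\beta}+nu_n^{4-2\beta}\bigr\}\Bigr).
\end{align*}
In particular, $\QCV_n(m)$ is asymptotically unbiased if $\rho>1/(4-2\beta)$.
\item[(b)] Under \as{L$_\beta$}, assume either \as{R$_\beta$} or $K(r)=O(r^{1/\rho})$ as $r\downarrow0$. Then
\begin{align*}
\E[\QCV_n(m)]+2\TT_{m,n}=O\bigl(n^\epsilon u_n^{2-\beta}\bigr),
\end{align*}
so that $\QCV_n(m)$ is asymptotically unbiased.
\end{enumerate}
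\end{theorem}

The next theorem shows that the restriction on $\rho$ in Theorem \ref{thm2} (a) cannot be removed by any choice of criterion.

\begin{theorem}\label{thm3}
Suppose that \as{I} holds and $\tau_m>0$, as is the case for a correctly specified model. Let $\beta<1$ and $0<\rho\leq1/(4-2\beta)$. There exist a constant $c>0$ and three processes of the form \eqref{model}, with the given $\Sig_0$ and satisfying \as{D} and \as{S$_\beta$}, that have the following property. Denote their expectations by $\E^{(j)}$ and their targets by $\TT^{(j)}_{m,n}$, $j=0,1,2$. Then, for all large $n$ and every statistic $C_n=C_n(\mathbb X_n)$ that is integrable under the three laws,
\begin{align*}
\max_{j=0,1,2}\bigl|\E^{(j)}[C_n]-\TT^{(j)}_{m,n}\bigr|\geq c\,nu_n^{4-2\beta}.
\end{align*}
The right-hand side is bounded away from zero.
\end{theorem}

\begin{remark}\label{remsharp}
(i) In the range of Theorem \ref{thm3}, the bias of QCV has the smallest possible order up to the factor $n^\epsilon$.

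(ii) If $\tau_m>0$, condition \eqref{condS} is sharp for every $\beta<1$. For $\rho\leq1/(4-2\beta)$, apply Theorem \ref{thm3} to $C_n=\HH_{m,n}(\mathbb X_n,\hat\theta_{m,n})-\tau_m$. For $\rho\leq1/(4-\beta)$, apply Theorem \ref{thm1} (c) to the process $X^{(1)}$ in \eqref{three} below, for which $\gamma=\beta$ and $k_m>0$.

(iii) Every $\rho<1/2$ falls under Theorem \ref{thm3} with $\beta=2-1/(2\rho)<1$. Hence no threshold works for all state-dependent jumps of finite variation. This is why infinite variation is treated only for L\'evy jumps.

(iv) One of the three processes has an $\cF_0$-measurable random jump intensity. Thus Theorem \ref{thm3} concerns the class \as{S$_\beta$}, and not the smaller Markovian class of \cite{KU}.
\end{remark}

The following result shows that Theorem \ref{thm1} covers cases in which the moment convergence used in \cite{KU} is false.

\begin{proposition}\label{slow}
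Suppose that \as{I} holds and $\tau_m>0$. Let $0<\beta<1$ and $1/(4-\beta)<\rho<1/(4-2\beta)$. There is a L\'evy process of the form \eqref{model} for which $\bb_{m,n}\to\tau_m$, while $\sqrt n|\hat\theta_{m,n}-\bar\theta_m|\to\infty$ in probability.
\end{proposition}

Finally, we compare the two criteria as selection rules.

\begin{proposition}\label{select}
Suppose that \as{D} holds, that \as{S$_\beta$} or \as{L$_\beta$} holds, and that every candidate satisfies \as{I}.
\begin{enumerate}
\item[(a)] Under \eqref{condS} or \eqref{condL}, respectively, $\QCV_n(m)-\QAIC_n(m)\to2(\tau_m-q_m)$ in $L^1(\PP)$.
\item[(b)] Let $\rho\in(0,1/2)$ be arbitrary, and let some candidate be correctly specified. The probability that a misspecified model minimizes $\QAIC_n$ or $\QCV_n$ is $O(n^{-k})$ for every $k>0$.
\end{enumerate}
\end{proposition}

\section{Examples}\label{sec4}
\subsection{The model of Kusano and Uchida}\label{exKU}
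In \cite{KU}, the four latent processes solve equations
\begin{align*}
dU_{l,t}=a_l(U_{l,t-})dt+\mathbf S_{l,0}dW_{l,t}+\int c_l(U_{l,t-},z)p_l(dt,dz),\qquad l=1,\ldots,4,
\end{align*}
with non-random initial values. The $p_l$ are independent Poisson random measures with finite L\'evy densities $f_l$. Their condition [A1] (Lipschitz continuity and linear growth) and the moment condition in their [A3] give the standard estimates
\begin{align*}
\sup_{t\leq T}\|\Xi_t\|_k<\infty,\qquad\E[|\Xi_t-\Xi_s|^2|\cF_s]\leq C(1+|\Xi_s|^2)(t-s).
\end{align*}
Hence \as{D} holds with $\kappa_t=C(1+|\Xi_t|)$. Let $\mathbf M_{0,l}$ be the four column blocks of $\mathbf M_0$, which are injective. For $B\not\ni0$,
\begin{align*}
F_t(B)=\sum_{l=1}^4\int\one_B\bigl(\mathbf M_{0,l}c_l(U_{l,t-},z)\bigr)f_l(z)dz .
\end{align*}
The total mass is bounded, so \as{S$_0$} holds. Thus the conclusion of Theorem 2 in \cite{KU} holds for all $\rho\in(1/4,1/2)$, without their [A2], their [A4], or the density bound in their [A3].

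Now add that density bound, $f_l(z)\leq C|z|^{1-d_l}$ near $0\in\mathbb R^{d_l}$. Assume also $|c_l(x,z)|\geq c(|z|\wedge1)$. This is [A4] of \cite{KU}, together with the requirement that marks away from the origin do not produce arbitrarily small jumps. Then $F_t(|x|\leq r)\leq Cr$, so \as{S$_{-1}$} holds. For a correctly specified model, QAIC is asymptotically unbiased for $\rho>1/5$, and QCV for $\rho>1/6$.

The exponent $1/5$ is exact within the setting of \cite{KU}. Take $\xi$ one-dimensional, $c_l(x,z)=z$ and Gaussian $f_l$. Then $K(r)\geq cr^5$ for small $r$. By Theorem \ref{thm1} (b), QAIC is asymptotically biased for every $\rho\leq1/5$ in every correctly specified model satisfying \as{I} and \as{F}.

\subsection{L\'evy driven latent processes}
Let the coordinates of $\Xi$ have Lipschitz drifts and independent L\'evy jump parts. Suppose that the $j$-th L\'evy density is asymptotic to $c_j|z|^{-1-\gamma}$ at the origin, where $c_j>0$ and $\gamma<2$, and that the large jumps have all moments. Then \as{D}, \as{L$_\beta$} and \as{R$_\beta$} hold for any $\beta\in[1,2)$ with $\beta>\gamma$. If $v_j$ is the $j$-th column of $\mathbf M_0$, Theorem \ref{thm1} (c) applies with
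\begin{align*}
k_m=\frac2{4-\gamma}\sum_jc_j|v_j|^{\gamma-4}Q_m(v_j),
\end{align*}
which is positive under \as{F}. For a correctly specified model satisfying \as{I} and \as{F}, QAIC is therefore asymptotically unbiased if and only if $\rho>1/(4-\gamma)$. QCV is asymptotically unbiased for every $\rho\in(0,1/2)$.

The simulation design of \cite{KU} has $\gamma=-1$ and $\rho=0.4$. If its jumps are replaced by tempered stable ones, QAIC with this $\rho$ stays unbiased exactly for $\gamma<3/2$, and its bias diverges for $\gamma>3/2$.

\subsection{A misspecified model}
Fix the loadings, and fix the latent volatilities up to a common factor, so that $\Sig_m(\theta)=\theta\Sig_*$ and $q_m=1$. Put $B=\Sig_*^{-1}\Sig_0$ and assume $\tr B/p\in\Theta_m$. Then $\bar\theta_m=\tr B/p$, $\II_m=p/(2\bar\theta_m^2)$ and $\mathbf V_m=\tr(B^2)/(2\bar\theta_m^4)$. Hence $\tau_m=p\tr(B^2)/(\tr B)^2$, which exceeds $q_m$ whenever the model is misspecified. Under \eqref{condS} or \eqref{condL}, QAIC is then asymptotically biased and QCV is not.

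\section{Proofs}\label{sec5}
We drop the index $m$, write $h=h_n$, $u=u_n$ and $\E_i=\E[\,\cdot\,|\cF_{t_i^n}]$, and take $n$ large. The positive constants $C$ and $c$ do not depend on $n$ or $i$. Conditions \as{D}, \as{I} and one of \as{S$_\beta$}, \as{L$_\beta$} are in force throughout.

We write $U_{n,i}\prec x_n$ if $\max_i\|U_{n,i}\|_k=O(n^\epsilon x_n)$ for all $k\geq1$ and $\epsilon>0$. The same symbol is used for non-random sequences. This relation is preserved by conditional expectations and products. A sequence is called \emph{negligible} if it is $O(n^{-k})$ for all $k$. Events are negligible if their probabilities are, uniformly in $i$. If $U_{n,i}\prec x_n$, then $\{|U_{n,i}|>n^\epsilon x_n\}$ is negligible by Markov's inequality. If $U_{n,i}\prec n^C$, its restriction to a negligible event has negligible $L^k$-norms by H\"older's inequality. We use these facts without further comment.

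Decompose $\Delta_i^nX=G_i+I_i+Z_i$, where
\begin{align*}
G_i=\Sig_0^{1/2}\Delta_i^nW,\qquad I_i=\int_{t_{i-1}^n}^{t_i^n}a_sds,\qquad Z_i=\Delta_i^nJ.
\end{align*}
Set $g_i=|G_i|+|I_i|+\sqrt h$ and $\one_i=\one_{\{|\Delta_i^nX|\leq u\}}$. Then $I_i\prec h$ and $g_i\prec\sqrt h$, so $\{g_i>\epsilon u\}$ is negligible for each $\epsilon>0$.

Under \as{L$_\beta$}, let $w\leq1$ be a level with $\lambda=hw^{-\beta}\leq1$. The L\'evy--It\^o decomposition gives
\begin{align}
Z_i=R+x_1+\cdots+x_N,\label{LI}
\end{align}
where $x_1,\ldots,x_N$ are the jumps larger than $w$. The number $N$ is Poisson with mean $h\nu(|x|>w)\leq C\lambda$. The variables $G_i$, $R$ and $(N,x_1,\ldots,x_N)$ are independent. The mean of $R$ is $-h\int_{w<|x|\leq1}x\,\nu(dx)$, and its cumulant tensor of order $j\geq2$ is $h\int_{|x|\leq w}x^{\otimes j}\nu(dx)$. Thus the cumulants of each order $j\geq1$ are $O(\lambda w^j)$, and
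\begin{align}
\E|R|^k\leq C_k\lambda w^k\quad(k=2,4,\ldots),\qquad\E[|Z_i|^2\wedge u^2]\leq Chu^{2-\beta}.\label{Lmom}
\end{align}
For the second bound we took $w=u$.

Under \as{S$_\beta$}, summing over dyadic shells gives $F_t(|x|>r)\leq C\kappa_tr^{-\beta_+}\log(2/r)$ for $r\leq1$. Put $\bar\kappa_i=\int_{t_{i-1}^n}^{t_i^n}\kappa_tdt\prec h$. Since $|Z_i|\wedge r$ is at most the sum of $|\Delta J_t|\wedge r$ over the $i$-th interval,
\begin{align}
\E_{i-1}[|Z_i|\wedge r]\leq Cr^{1-\beta_+}\log(2/r)\,\E_{i-1}\bar\kappa_i\qquad(0<r\leq1).\label{Smom}
\end{align}

Let $\mathbb V$ be the space of pairs $(B,t)$, with $B$ a symmetric $p\times p$ matrix and $t\in\mathbb R$. Its inner product is $\ip{(B,t)}{(B',t')}=\tr(BB')+tt'$. Define
\begin{align*}
\pi(\theta)=-\tfrac12\bigl(\Sig(\theta)^{-1},\log\det\Sig(\theta)\bigr),\qquad
Y_i=\bigl(h^{-1}\Delta_i^nX(\Delta_i^nX)^\top,1\bigr)\one_i,\qquad y_0=(\Sig_0,1).
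\end{align*}
Then $\pi$ is bounded on $\bar\Theta$, and
\begin{align}
\ell_n(\Delta_i^nX,\theta)=\ip{\pi(\theta)}{Y_i},\qquad\HH(\theta)=\ip{\pi(\theta)}{y_0},\qquad
\TT_n=\Bigl\langle\E\pi(\hat\theta_n),\sum_{i=1}^n\E Y_i\Bigr\rangle.\label{bilinear}
\end{align}
Let $\dot\pi:\mathbb R^q\to\mathbb V$ be the derivative of $\pi$ at $\bar\theta$, let $\dot\pi^*$ be its adjoint, and put $A=\dot\pi\,\II^{-1}\dot\pi^*$.

\begin{lemma}\label{lemgeo}
For $y$ in a neighborhood of $y_0$, the function $\ip{\pi(\cdot)}{y}$ has a unique maximizer $\vartheta(y)$ on $\bar\Theta$. The maps $\vartheta$ and $\Phi=\pi\circ\vartheta$ are smooth, with $\vartheta'(y_0)=\II^{-1}\dot\pi^*$ and $\Phi'(y_0)=A$. Moreover $Ay_0=0$, and for $x\in\mathbb R^p$ and $G\sim N_p(0,\Sig_0)$,
\begin{align*}
\ip{A(xx^\top,0)}{(xx^\top,0)}=Q(x),\qquad\E\ip{A(GG^\top,1)}{(GG^\top,1)}=\tau.
\end{align*}
Under \as{F}, $Q(x)\geq c|x|^4$.
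\end{lemma}
\begin{proof}
As $y\to y_0$, the function $\ip{\pi(\cdot)}y$ converges to $\HH$ uniformly on $\bar\Theta$. So all its maximizers tend to $\bar\theta$, and they eventually solve $\partial_\theta\ip{\pi(\theta)}y=0$. The implicit function theorem gives uniqueness, smoothness and the derivatives.

Next, $\dot\pi^*y_0=\partial_\theta\HH(\bar\theta)=0$ and $\dot\pi^*(xx^\top,0)=\mathbf s(x)$. Hence $\dot\pi^*(GG^\top,1)=\mathbf s(G)-\E\mathbf s(G)$, whose covariance matrix is $\mathbf V$. This proves the identities. Under \as{F}, some linear combination of the entries of $\mathbf s(x)$ equals $x^\top\Sig(\bar\theta)^{-1}x/2$, so $|\mathbf s(x)|\geq c|x|^2$.
\end{proof}

We now split $Y_i$ into a Gaussian part, a jump part and a remainder:
\begin{align*}
Y_i=Y_i^G+Y_i^J+\varrho_i,\qquad Y_i^G=(h^{-1}G_iG_i^\top,1),\qquad Y_i^J=(h^{-1}Z_iZ_i^\top,0)\one_i.
\end{align*}
For a non-negative quartic form $f$, put
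\begin{align*}
\cM_n(f)=\frac1{nh^2}\sum_{i=1}^n\E[f(Z_i)\one_i],\qquad\cM_n=\cM_n(|\cdot|^4)=\frac1n\sum_{i=1}^n\E|Y_i^J|^2.
\end{align*}

\begin{lemma}\label{lemdec}
On $\{g_i\leq u/2\}$,
\begin{align}
|\varrho_i|\leq Ch^{-1}g_i\bigl(|I_i|+|Z_i|\wedge u\bigr).\label{rem}
\end{align}
Furthermore, $\max_i\E|\varrho_i|^2\to0$, $\max_i|\E Y_i-y_0|\to0$, and
\begin{align}
\frac1n\sum_{i=1}^n\E|Y_i|^2\leq C(1+\cM_n),\qquad
\frac1n\sum_{i=1}^n\E\ip{AY_i}{Y_i}=\tau+\cM_n(Q)+o(1+\cM_n).\label{second}
\end{align}
\end{lemma}
\begin{proof}
Let $g_i\leq u/2$. If $\one_i=1$, then $|Z_i|\leq2u$ and $|\varrho_i|\leq2h^{-1}g_i(|I_i|+|Z_i|)$. If $\one_i=0$, then $|Z_i|\wedge u\geq g_i$ and $|\varrho_i|=|Y_i^G|\leq h^{-1}g_i^2$. This proves \eqref{rem}. On the same event, $|Y_i^J|\leq4h^{-1}(|Z_i|^2\wedge u^2)$.

Since $|Z_i|\one_i\leq u+g_i$ always, all the variables involved are $\prec n$. By \eqref{Lmom} or \eqref{Smom}, $\E[|Z_i|^2\wedge u^2]\leq Cn^{-c}h$. Therefore $\E|\varrho_i|^2\to0$ and $\E|Y_i^J|\leq\E[|Y_i^G||Y_i^J|]\to0$, uniformly in $i$. As $\E Y_i^G=y_0$, we get $\E Y_i\to y_0$. For \eqref{second}, expand the squares, apply Lemma \ref{lemgeo}, and bound the terms containing $\varrho_i$ by the Cauchy--Schwarz inequality.
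\end{proof}

The next lemma evaluates $\cM_n(f)$. Part (b) is a shrinking-domain version of the small-time moment asymptotics of L\'evy processes; compare Figueroa-L\'opez \cite{FL}.

\begin{lemma}\label{lemfour}
(a) Under \as{S$_\beta$},
\begin{align}
\E_{i-1}\bigl[|Z_i|^2\one_{\{|Z_i|\leq2u\}}\bigr]\prec hu^{2-\beta}+h^2,\qquad\cM_n\prec h^{-1}u^{4-\beta}+u^2.\label{Ssecond}
\end{align}
(b) Under \as{L$_\beta$}, fix $\epsilon\in(0,1)$ and put $u_\pm=(1\pm\epsilon)u$. For every non-negative quartic form $f$,
\begin{align*}
h^{-1}K_f(u_-)-o\bigl(1+h^{-1}K(u_-)\bigr)\leq\cM_n(f)\leq h^{-1}K_f(u_+)+o\bigl(1+h^{-1}K(u_+)\bigr).
\end{align*}
\end{lemma}
\begin{proof}
(a) In the $i$-th interval, let $N$ count the jumps larger than $4u$, and let $B$ be the sum of the norms of the other jumps. If $N=0$, then $|Z_i|\leq B$. If $N=1$ and $|Z_i|\leq2u$, then $B\geq2u$. Hence
\begin{align*}
|Z_i|^2\one_{\{|Z_i|\leq2u\}}\leq2uB+4u^2\one_{\{N\geq2\}}.
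\end{align*}
By \as{S$_\beta$}, $\E_{i-1}B\prec hu^{1-\beta}$. Let $N_t$ be the running count, and let $\Lambda=\int_{t_{i-1}^n}^{t_i^n}F_t(|x|>4u)dt\prec hu^{-\beta_+}$. Since $\one_{\{N\geq2\}}\leq\int\one_{\{N_{t-}\geq1\}}dN_t$, for any $z>0$ we have
\begin{align*}
\E_{i-1}\one_{\{N\geq2\}}\leq\E_{i-1}[\Lambda\one_{\{N\geq1\}}]\leq z\,\E_{i-1}\Lambda+\E_{i-1}[\Lambda\one_{\{\Lambda>z\}}].
\end{align*}
Taking $z=n^\epsilon hu^{-\beta_+}$ with $\epsilon$ arbitrary gives $u^2\E_{i-1}\one_{\{N\geq2\}}\prec h^2u^{2-2\beta_+}\leq h^2$. This proves the first bound. The second follows because $|Z_i|^4\one_i\leq4u^2|Z_i|^2\one_{\{|Z_i|\leq2u\}}$ outside a negligible event.

(b) Use \eqref{LI} with $w=n^{-c}u$, where $c>0$ is so small that $u^2w^{-\beta}\to0$. Then $\lambda\to0$ and $\lambda^2u^4=o(h^2)$. Hence $\{N\geq2\}$ contributes $o(h^2)$ to $\E[f(Z_i)\one_i]$. By \eqref{Lmom}, $|G_i+I_i+R|\leq\min\{\epsilon,1/2\}u$ outside a negligible event. In that case $N=0$ implies $\one_i=1$, and $N=1$ implies $\one_{\{|x_1|\leq u_-\}}\leq\one_i\leq\one_{\{|x_1|\leq u_+\}}$. Up to $o(h^2)$, the expectation $\E[f(Z_i)\one_i]$ therefore lies between the two numbers
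\begin{align*}
e^{-h\nu(|x|>w)}\Bigl\{\E f(R)+h\int_{w<|x|\leq u_\pm}\E f(x+R)\nu(dx)\Bigr\}.
\end{align*}
The exponential tends to $1$. Expressing the fourth moments of $R$ through cumulants gives
\begin{align*}
\E f(R)=hK_f(w)+O(\lambda^2w^4)=hK_f(w)+o(h^2).
\end{align*}
For $|x|>w$, \eqref{Lmom} gives $|\E f(x+R)-f(x)|\leq C\E[|x|^3|R|+|R|^4]\leq C\lambda^{1/2}|x|^4$. The claim follows.
\end{proof}

We next compare the $Y_i$ with an independent sequence. Let $X^\circ=\Sig_0^{1/2}W+J$ under \as{L$_\beta$}, and $X^\circ=\Sig_0^{1/2}W$ under \as{S$_\beta$}. Define $Y_i^\circ$ from $X^\circ$ in the same way as $Y_i$ from $X$. The $Y_i^\circ$ are i.i.d. By Lemma \ref{lemdec} applied to $X^\circ$, the mean $\mu=\mu_n=\E Y_1^\circ$ tends to $y_0$. No rate is needed for this convergence, since we center at $\mu$ and not at $y_0$. Put
\begin{align*}
V_i=\frac{Y_i-\mu}n,\qquad V_i^\circ=\frac{Y_i^\circ-\mu}n,\qquad S_j=\sum_{i\leq j}V_i,\qquad S_j^\circ=\sum_{i\leq j}V_i^\circ,
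\end{align*}
and
\begin{align*}
\alpha_n=\begin{cases}h+u^{2-\beta}&\text{under \as{S$_\beta$}},\\ \sqrt h\,u^{2-\beta}&\text{under \as{L$_\beta$}},\\ hu^{1-\beta}&\text{under \as{L$_\beta$} and \as{R$_\beta$}}.\end{cases}
\end{align*}
In each case $ch\leq\alpha_n\leq Cu$.

\begin{lemma}\label{lemkey}
There are $\cF_{t_{i-1}^n}$-measurable variables $d_i\prec h\alpha_n$ such that, almost surely,
\begin{align}
|\E_{i-1}\varphi(V_i)-\E\varphi(V_i^\circ)|\leq d_i\label{key}
\end{align}
for all $\varphi\in C^3(\mathbb V)$ whose derivatives of orders $1$, $2$ and $3$ are bounded by $1$. Here $\E_{i-1}$ is computed from a fixed regular conditional distribution. In particular, $|\E_{i-1}V_i|\leq d_i$. Under \as{S$_\beta$}, we also have $\E|V_i-V_i^\circ|\prec h(\sqrt h+u^{2-\beta})$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Define $\tilde S_j=\sum_{i\leq j}(V_i-\E_{i-1}V_i)$ and
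\begin{align*}
v_n=\sum_{i=1}^n\E|V_i|^2,\qquad\omega_n=\sqrt h+v_n+\max_{j\leq n}\bigl(\E|S_j|+\E|S_j^\circ|\bigr).
\end{align*}

\begin{lemma}\label{lemsum}
We have $v_n\leq Ch(1+\cM_n)$, $S_j-\tilde S_j\prec\alpha_n$ and $S_n\prec u$. Moreover, $\omega_n\prec\sqrt h+u^{2-\beta}$ under \as{S$_\beta$}, and $\omega_n\leq C(h+K(2u))^{1/2}$ under \as{L$_\beta$}.
\end{lemma}
\begin{proof}
The first two claims follow from \eqref{second} and Lemma \ref{lemkey}. We have $|V_i|\leq Cu^2$. Since $|Y_i|\leq\ip{(\mathbb I,1)}{Y_i}$, we also have $|V_i|\leq\ip{(\mathbb I,1)}{V_i}+C/n$. Hence
\begin{align*}
\sum_i\E_{i-1}|V_i|^2\leq Cu^2\Bigl(1+\sum_id_i\Bigr)\prec u^2.
\end{align*}
For martingale differences $U_i$ and $k\geq2$, Burkholder's inequality \cite[Theorem 2.11]{HH} states that
\begin{align*}
\E\Bigl|\sum_iU_i\Bigr|^k\leq C_k\Bigl\{\E\Bigl(\sum_i\E_{i-1}|U_i|^2\Bigr)^{k/2}+\E\max_i|U_i|^k\Bigr\}.
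\end{align*}
It gives $\tilde S_n\prec u$, and so $S_n\prec u$.

Under \as{S$_\beta$}, we have $v_n\prec h+u^{4-\beta}$ by \eqref{Ssecond}, and $\E|S_j^\circ|\leq C\sqrt h$. The last claim of Lemma \ref{lemkey} gives $\E|S_j-S_j^\circ|\prec\sqrt h+u^{2-\beta}$. Under \as{L$_\beta$}, Lemma \ref{lemfour} (b) gives $v_n\leq C(h+K(2u))$, and $\E|S_j|\leq\sqrt{v_n}+o(\sqrt h)$. The same bounds apply to $X^\circ$.
\end{proof}

Let $\chi$ be a fixed smooth function on $\mathbb V$ that equals $1$ near $0$ and has sufficiently small support. Define
\begin{align*}
\psi(s)=\chi(s)\{\Phi(\mu+s)-\Phi(\mu)\},\qquad\Psi(s)=\psi\Bigl(\frac n{n-1}s\Bigr).
\end{align*}
The derivatives of $\psi$ and $\Psi$ of each order are bounded uniformly in $n$. Also $\psi(0)=0$ and $\psi'(0)\to A$.

\begin{lemma}\label{lemred}
The event $\Omega_n=\{|S_n|\leq\sqrt u\}$ has negligible complement. On $\Omega_n$, for all $i$,
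\begin{align*}
\pi(\hat\theta_n)=\Phi(\mu)+\psi(S_n),\qquad\pi(\hat\theta_n^{(-i)})=\Phi(\mu)+\Psi(S_n-V_i).
\end{align*}
\end{lemma}
\begin{proof}
The first claim follows from $S_n\prec u$. Next,
\begin{align*}
\sum_jY_j=n(\mu+S_n),\qquad\sum_{j\neq i}Y_j=(n-1)\Bigl\{\mu+\frac n{n-1}(S_n-V_i)\Bigr\}.
\end{align*}
A positive factor does not change a maximizer. Since $|V_i|\leq Cu^2$, Lemma \ref{lemgeo} applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
By \eqref{bilinear} and Lemma \ref{lemred},
\begin{align*}
\bb_n=n\E\ip{\pi(\hat\theta_n)}{S_n-\E S_n}=n\E\ip{\psi(S_n)}{S_n-\E S_n}+o(1).
\end{align*}
In all parts of the theorem, $\alpha_n\leq Cn^{-c}\sqrt h$. In part (a), this follows from $\rho>1/(4-2\beta)$. Lemma \ref{lemsum} therefore gives $\|S_n-\tilde S_n\|_2=o(\sqrt h)$, $\E S_n=o(\sqrt h)$ and $n\E|S_n|^2\leq C(1+\cM_n)$. On $\Omega_n$ we have $|\psi(S_n)-AS_n|\leq o(1)|S_n|$, with a non-random $o(1)$. Hence
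\begin{align*}
\bb_n=n\E\ip{A\tilde S_n}{\tilde S_n}+o(1+\cM_n).
\end{align*}
By the orthogonality of martingale differences, and since $n\sum_i\E d_i^2\prec\alpha_n^2$,
\begin{align*}
n\E\ip{A\tilde S_n}{\tilde S_n}=\frac1n\sum_{i=1}^n\E\ip{A(Y_i-\mu)}{Y_i-\mu}+o(1).
\end{align*}
As $A\mu\to Ay_0=0$ and the $\E Y_i$ are bounded, deleting $\mu$ changes the right-hand side by $o(1)$. Now \eqref{second} yields
\begin{align}
\bb_n=\tau+\cM_n(Q)+o(1+\cM_n).\label{master}
\end{align}
Note that $0\leq\cM_n(Q)\leq C\cM_n$.

(a) If $\rho>1/(4-\beta)$, then $\cM_n\to0$ by \eqref{Ssecond}.

(b) Under \eqref{condL}, $h^{-1}K(2u)\to0$, so $\cM_n\to0$ by Lemma \ref{lemfour} (b). Conversely, assume \as{F} and $\bb_n\to\tau$. Lemma \ref{lemgeo} and \eqref{master} give $\bb_n-\tau\geq(c-o(1))\cM_n-o(1)$, so $\cM_n\to0$. The lower bound in Lemma \ref{lemfour} (b) then gives $K(u_n/2)=o(h_n)=o(u_n^{1/\rho})$. Since $K$ is non-decreasing and $u_{n+1}/u_n\to1$, \eqref{condL} follows.

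(c) By Lemma \ref{lemfour} (b), $\cM_n\leq C(1+h^{-1}u^{4-\gamma})$. Moreover, up to $o(1+h^{-1}u^{4-\gamma})$, the number $\cM_n(Q)$ lies between $k_mh^{-1}u_-^{4-\gamma}$ and $k_mh^{-1}u_+^{4-\gamma}$. Since $\epsilon$ is arbitrary, \eqref{master} gives the result.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
Insert $Y_i=\mu+nV_i$ and Lemma \ref{lemred} into \eqref{bilinear}. The terms containing $\Phi(\mu)$ cancel. Up to a negligible sequence,
\begin{align*}
-\tfrac12\E[\QCV_n]-\TT_n=E_{1,n}+nE_{2,n}-nE_{3,n},
\end{align*}
where
\begin{align*}
E_{1,n}&=\sum_{i=1}^n\E\ip{\Psi(S_n-V_i)-\psi(S_n)}\mu,\\
E_{2,n}&=\sum_{i=1}^n\E\ip{\Psi(S_n-V_i)}{V_i},\qquad E_{3,n}=\ip{\E\psi(S_n)}{\E S_n}.
\end{align*}
By Lemma \ref{lemsum}, $E_{3,n}\prec\alpha_n\omega_n$.

For $E_{1,n}$, consider the displacements
\begin{align*}
\frac n{n-1}(S_n-V_i)-S_n=\frac{S_n-nV_i}{n-1}.
\end{align*}
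They sum to zero, and their squared norms sum to at most $4\sum_i|V_i|^2$. A second-order Taylor expansion of $\psi$ at $S_n$ gives $|E_{1,n}|\leq Cv_n\leq Cn\alpha_n\omega_n$.

The term $E_{2,n}$ would vanish for independent centered $V_i$. We bound it by Lindeberg's replacement method. Set
\begin{align*}
\Psi_j(s)=\E\Psi(s+V_{j+1}^\circ+\cdots+V_n^\circ),\qquad\mathcal D_j(s)=\E_{j-1}\Psi_j(s+V_j)-\Psi_{j-1}(s).
\end{align*}
Then $\Psi_n=\Psi$, $\Psi_{j-1}(s)=\E\Psi_j(s+V_j^\circ)$ and $|\Psi_j(s)|\leq C(|s|+\omega_n)$. Apply Lemma \ref{lemkey} to the coordinates of $\Psi_j(s+\cdot)$ and of its derivative. This gives
\begin{align}
\sup_s\bigl(|\mathcal D_j(s)|+|\mathcal D_j'(s)|\bigr)\leq Cd_j.\label{Dj}
\end{align}
We have the telescoping identity
\begin{align*}
\Psi(S_n-V_i)=\Psi_i(S_{i-1})+\sum_{j>i}\bigl\{\Psi_j(S_j-V_i)-\Psi_{j-1}(S_{j-1}-V_i)\bigr\}.
\end{align*}
For $i<j$, both $V_i$ and $S_{j-1}$ are $\cF_{t_{j-1}^n}$-measurable. Consequently,
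\begin{align*}
E_{2,n}=\sum_{j=1}^n\E\ip{\Psi_j(S_{j-1})}{\E_{j-1}V_j}+\sum_{j=1}^n\E\sum_{i<j}\ip{\mathcal D_j(S_{j-1}-V_i)}{V_i}.
\end{align*}
By \eqref{Dj}, the inner sum differs from $\ip{\mathcal D_j(S_{j-1})}{S_{j-1}}$ by at most $Cd_j\sum_i|V_i|^2$. Therefore
\begin{align*}
|E_{2,n}|\leq C\sum_{j=1}^n\E\Bigl[d_j\Bigl(\omega_n+|S_{j-1}|+\sum_{i=1}^n|V_i|^2\Bigr)\Bigr]\prec\alpha_n\omega_n.
\end{align*}
In the last step we used that $d_j\leq n^\epsilon h\alpha_n$ outside a negligible event.

Altogether, $\E[\QCV_n]+2\TT_n\prec n\alpha_n\omega_n$. It remains to insert the bounds of Lemma \ref{lemsum}. Under \as{S$_\beta$},
\begin{align*}
n\alpha_n\omega_n\prec n(h+u^{2-\beta})(\sqrt h+u^{2-\beta}),
\end{align*}
which gives (a). Under \as{L$_\beta$} and \as{R$_\beta$}, we have $K(2u)\leq Cu^2$, so $\omega_n\leq Cu$, and $n\alpha_n=Tu^{1-\beta}$. Under \as{L$_\beta$} and $K(r)=O(r^{1/\rho})$, we have $\omega_n\leq C\sqrt h$ and $n\alpha_n=Th^{-1/2}u^{2-\beta}$. In both cases $n\alpha_n\omega_n\leq Cu^{2-\beta}$, which gives (b).
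\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm3}}]
The expectation of a statistic is affine in the law of the data, whereas $\TT_n$ is quadratic in it. This kind of obstruction is classical in the theory of exactly unbiased estimation; see Bickel and Lehmann \cite{BL}. Our task is to measure the curvature.

Since $\tau>0$, some $P_j$ is non-zero, so there is a unit vector $e$ with $Q(e)>0$. Let $L$ be a driftless subordinator with L\'evy density $x^{-1-\beta}\one_{(0,1]}(x)$. Let $\iota$ be $\cF_0$-measurable and uniform on $\{0,1\}$. Take $W$, $L$ and $\iota$ independent, and set
\begin{align}
X^{(0)}=\Sig_0^{1/2}W,\qquad X^{(1)}=\Sig_0^{1/2}W+Le,\qquad X^{(2)}=\Sig_0^{1/2}W+\iota Le.\label{three}
\end{align}
These processes satisfy \as{D} and \as{S$_\beta$} with constant $\kappa$, and they share the reference process $X^\circ=X^{(0)}$. Put $z_n=u^{2-\beta}/(2-\beta)$. The assumption on $\rho$ gives $z_n\geq c\sqrt h$. We claim that
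\begin{align}
\E^{(1)}S_n=\E^{(1)}[Y_1-Y_1^\circ]=z_n(ee^\top,0)+o(z_n).\label{shift}
\end{align}

Outside a negligible event, $Y_1-Y_1^\circ=Y_1^J+\varrho_1$. By \eqref{rem} and \eqref{Smom}, $\E^{(1)}|\varrho_1|\prec\sqrt h\,u^{1-\beta_+}$, so this expectation is $o(z_n)$. Next, $Y_1^J=h^{-1}L_h^2\one_1(ee^\top,0)$. For fixed $\epsilon\in(0,1)$, outside a negligible event, $\one_1$ lies between $\one_{\{L_h\leq u_-\}}$ and $\one_{\{L_h\leq u_+\}}$. So \eqref{shift} follows once we show that, for $r=u_\pm$,
\begin{align}
\E[L_h^2\one_{\{L_h\leq r\}}]=(1+o(1))\frac{hr^{2-\beta}}{2-\beta}.\label{subord}
\end{align}
On $\{L_h\leq r\}$, no jump exceeds $r$. Hence the left-hand side is at most the second moment of the sum of the jumps not exceeding $r$, which is
\begin{align*}
\frac{hr^{2-\beta}}{2-\beta}+\Bigl(\frac{hr^{1-\beta}}{1-\beta}\Bigr)^2.
\end{align*}
Since $hr^{-\beta}\to0$, this is the upper bound in \eqref{subord}. For the lower bound, use $L_h^2\geq\sum_{t\leq h}(\Delta L_t)^2$. The Mecke formula \cite[Theorem 4.1]{LP} gives
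\begin{align*}
\E\sum_{t\leq h}(\Delta L_t)^2\one_{\{L_h\leq r\}}=h\int_0^rx^{1-\beta}\,\PP(L_h+x\leq r)dx.
\end{align*}
By \eqref{Smom}, $L_h/r\to0$ in probability. This proves \eqref{subord}, and hence \eqref{shift}.

Under $X^{(0)}$ and $X^{(1)}$, the $V_i$ are i.i.d., and $v_n\prec h+u^{4-\beta}$. Thus $\E^{(j)}|S_n|^2\leq|\E^{(j)}S_n|^2+v_n=o(z_n)$ for $j=0,1$. Also $\E^{(0)}S_n=0$. Write $\bar\pi_j=\E^{(j)}\pi(\hat\theta_n)$ and $\bar y_j=\E^{(j)}\sum_iY_i$. By Lemma \ref{lemred} and Taylor's formula,
\begin{align*}
\bar\pi_1-\bar\pi_0=z_nA(ee^\top,0)+o(z_n),\qquad\bar y_1-\bar y_0=nz_n(ee^\top,0)+o(nz_n).
\end{align*}
The law of $X^{(2)}$ is the average of the other two laws. By \eqref{bilinear},
\begin{align*}
\frac{\TT_n^{(0)}+\TT_n^{(1)}}2-\TT_n^{(2)}=\frac14\ip{\bar\pi_1-\bar\pi_0}{\bar y_1-\bar y_0}=\frac{nz_n^2}4\bigl(Q(e)+o(1)\bigr).
\end{align*}
On the other hand, $\E^{(2)}C_n=(\E^{(0)}C_n+\E^{(1)}C_n)/2$. So the left-hand side is at most $2\max_j|\E^{(j)}C_n-\TT_n^{(j)}|$, which completes the proof.
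\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{slow}}]
Take $X^{(1)}$ from \eqref{three}. After a constant drift is moved to $a$, it satisfies \as{L$_1$} with $K(r)=r^{4-\beta}/(4-\beta)=o(r^{1/\rho})$. So $\bb_n\to\tau$ by Theorem \ref{thm1} (b).

Now use the notation of the preceding proof. Here $z_n\geq cn^c\sqrt h$, $\E|S_n-\E S_n|^2\leq v_n\prec h$, and $\mu-y_0$ is negligible. By \eqref{shift}, $z_n^{-1}(\mu+S_n-y_0)\to(ee^\top,0)$ in probability. On $\Omega_n$ we have $\hat\theta_n=\vartheta(\mu+S_n)$. Lemma \ref{lemgeo} gives $z_n^{-1}(\hat\theta_n-\bar\theta)\to\II^{-1}\mathbf s(e)\neq0$ in probability, and $\sqrt n\,z_n\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{select}}]
Let $\bar Y=\mu+S_n$ and $\hat b_n=\HH_n(\mathbb X_n,\hat\theta_n)+\QCV_n/2$. On $\Omega_n$, with a non-random bound on the $o(1)$,
\begin{align*}
\hat b_n=\sum_{i=1}^n\ip{\Phi(\bar Y)-\Phi(\bar Y-Y_i/n)}{Y_i}=\frac1n\sum_{i=1}^n\ip{AY_i}{Y_i}+o(1)\frac1n\sum_{i=1}^n|Y_i|^2.
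\end{align*}

(a) Here $\cM_n\to0$, so $n^{-1}\sum_i\E|Y_i-Y_i^G|^2\to0$ by Lemma \ref{lemdec}. The variables $\ip{AY_i^G}{Y_i^G}$ are i.i.d., with mean $\tau$ and a law that does not depend on $n$. Hence $\hat b_n\to\tau$ in $L^1(\PP)$.

(b) On $\Omega_n$, we have $n^{-1}\sum_i|Y_i|^2\leq\max_i|Y_i|\,\ip{(\mathbb I,1)}{\bar Y}\leq Cnu^2=o(n)$. So both criteria, divided by $n$, converge to $-2\HH_m(\bar\theta_m)$ uniformly on $\Omega_n$. The function $\Sig\mapsto\tr(\Sig^{-1}\Sig_0)+\log\det\Sig$ has the unique minimizer $\Sig_0$. Therefore, for large $n$, no misspecified model is selected on $\Omega_n$.
\end{proof}

\section{Appendix}
\subsection{Increments near the threshold}
The truncation is discontinuous, so we must bound the probability that the drift moves an increment across the threshold.

\begin{lemma}\label{lemshell}
Suppose that \as{D} and \as{L$_\beta$} hold, with or without \as{R$_\beta$}, and let $U=G_i+Z_i$. Then
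\begin{align*}
u^2\,\E_{i-1}\one_{\{||U|-u|\leq|I_i|\}}\prec h\alpha_n.
\end{align*}
\end{lemma}
\begin{proof}
Fix a small $\epsilon>0$ and put $\delta=n^\epsilon h\leq u/4$. The event $\{|I_i|>\delta\}$ is negligible, and $U$ is independent of $\cF_{t_{i-1}^n}$. So it suffices to show that $B=\{||U|-u|\leq\delta\}$ satisfies $u^2\PP(B)\leq Cn^{5\epsilon}h\alpha_n$.

We first record the standard bound
\begin{align}
\sup_{z\in\mathbb R^p}\PP\bigl(||G_i+z|-u|\leq\delta\bigr)\leq C\delta/\sqrt h.\label{anti}
\end{align}
Indeed, the shell $\{||x|-u|\leq\delta\}$ is covered by its $p$ subsets on which $|x^{(j)}|\geq|x|/\sqrt p$. The $j$-th subset meets each line parallel to the $j$-th axis in a set of length at most $4\sqrt p\,\delta$. The conditional density of $G_i^{(j)}$, given the other coordinates, is at most $C/\sqrt h$. This gives \eqref{anti}.

Use \eqref{LI} with $w=n^{-\epsilon}u$, so that $\lambda\leq n^{2\epsilon}hu^{-\beta}\leq1$. The event $\{|G_i+R|>u/4\}$ is negligible, and hence so is $B\cap\{N=0\}$. By \eqref{anti} and independence,
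\begin{align*}
u^2\PP(B,N\geq1)&\leq Cu^2\lambda\delta/\sqrt h\leq Cn^{3\epsilon}h^{3/2}u^{2-\beta},\\
u^2\PP(B,N\geq2)&\leq Cu^2\lambda^2\delta/\sqrt h\leq Cn^{5\epsilon}h^2u^{1-\beta}.
\end{align*}
In the second line we used $\sqrt h\,u^{1-\beta}\leq\sqrt h/u\leq C$. The first line proves the lemma without \as{R$_\beta$}.

Under \as{R$_\beta$}, it remains to treat $N=1$. Let $|z|\leq u/4$ and $|e|=1$. If $r>0$ and $||re+z|-u|\leq\delta$, then $u/2\leq r\leq3u/2$. On this interval,
\begin{align*}
\partial_r|re+z|\geq\frac{r-u/4}{r+u/4}\geq\frac13,
\end{align*}
so these $r$ form a set of length at most $6\delta$. Hence $\nu\{x:||x+z|-u|\leq\delta\}\leq C\delta u^{-1-\beta}$. Conditioning on $z=G_i+R$ gives $u^2\PP(B,N=1)\leq Cn^\epsilon h^2u^{1-\beta}$.
\end{proof}

\subsection{Proof of Lemma \ref{lemkey}}
Given $\varphi$, define
\begin{align*}
f(x)=\varphi\bigl((T^{-1}xx^\top,n^{-1})-\mu/n\bigr)-\varphi(-\mu/n),\qquad\bar f(x)=f(x)\one_{\{|x|\leq u\}}.
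\end{align*}
Then $\varphi(V_i)-\varphi(V_i^\circ)=\bar f(\Delta_i^nX)-\bar f(\Delta_i^nX^\circ)$. The function $f$ is even, and on $\{|x|\leq1\}$,
\begin{align}
|f(x)|\leq C(|x|^2+h),\qquad|\nabla f(x)|\leq C|x|,\qquad|\nabla^2f(x)|+|\nabla^3f(x)|\leq C.\label{fb}
\end{align}
We work with a regular conditional distribution of $(G_i,I_i,Z_i)$ given $\cF_{t_{i-1}^n}$. Almost surely, it gives $\Delta_i^nX^\circ$ its unconditional law. The bounds below depend on $\varphi$ only through \eqref{fb}, so they hold for all $\varphi$ simultaneously.

\medskip
\noindent\emph{The case \as{L$_\beta$}.} Put $U=G_i+Z_i$. If $U$ and $U+I_i$ both lie in the ball of radius $u$, we use Taylor's formula. If exactly one of them does, then $||U|-u|\leq|I_i|$. Thus in all cases
\begin{align}
\bigl|\bar f(U+I_i)-\bar f(U)-\nabla f(U)^\top I_i\one_{\{|U|\leq u\}}\bigr|\leq C|I_i|^2+Cu^2\one_{\{||U|-u|\leq|I_i|\}}.\label{taylor}
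\end{align}
By Lemma \ref{lemshell}, the conditional expectation of the right-hand side is $\prec h\alpha_n$.

For the linear term, write $I_i=ha_{t_{i-1}^n}+I_i'$. By \as{D}, $\E_{i-1}|I_i'|^2\leq\kappa_{t_{i-1}^n}^2h^3$. Since $\mu$ is bounded, $\E[|U|^2\one_{\{|U|\leq u\}}]\leq Ch$. By the Cauchy--Schwarz inequality, $I_i'$ contributes at most $C\kappa_{t_{i-1}^n}h^2$. For the other part, we show that
\begin{align}
\bigl|\E[\nabla f(U)\one_{\{|U|\leq u\}}]\bigr|\leq Chu^{1-\beta}.\label{odd}
\end{align}
Let $\chi_0$ be a smooth even function that equals $1$ on $\{|x|\leq1/2\}$ and $0$ on $\{|x|\geq1\}$. Put $k(x)=\nabla f(x)\chi_0(x/u)$. By \eqref{Lmom}, $\PP(|U|>u/2)\leq Chu^{-\beta}$. So replacing the integrand in \eqref{odd} by $k(U)$ costs at most $Chu^{1-\beta}$. The function $k$ is odd, so $\E k(G_i)=0$. Moreover $|k|\leq Cu$, $|\nabla k|\leq C$ and $|\nabla^2k|\leq C/u$. Since $G_i$ and $Z_i$ are independent, Dynkin's formula for $J$ gives
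\begin{align*}
|\E k(U)|&\leq h\sup_x\int\bigl|k(x+z)-k(x)-\nabla k(x)z\one_{\{|z|\leq1\}}\bigr|\nu(dz)\\
&\leq Ch\Bigl\{\frac1u\int_{|z|\leq u}|z|^2\nu(dz)+u\,\nu(|z|>u)+\int_{u<|z|\leq1}|z|\nu(dz)\Bigr\}\leq Chu^{1-\beta}.
\end{align*}
This proves \eqref{odd}. The conditional expectation of the linear term in \eqref{taylor} is thus at most $C\kappa_{t_{i-1}^n}h^2u^{1-\beta}\prec h\alpha_n$ in absolute value, and \eqref{key} follows.

\medskip
\noindent\emph{The case \as{S$_\beta$}.} Apply the preceding argument with $J=0$, for which \as{L$_1$} and \as{R$_1$} hold. It bounds $|\E_{i-1}\bar f(G_i+I_i)-\E\bar f(G_i)|$ by a variable that is $\prec h^2$. To add the jumps, we claim that
\begin{align}
|\bar f(G_i+I_i+Z_i)-\bar f(G_i+I_i)|\leq Cr_i,\qquad
r_i=|Z_i|^2\one_{\{|Z_i|\leq2u\}}+g_i(|Z_i|\wedge g_i)+\one_{\{g_i>u/2\}}.\label{ri}
\end{align}
Since $\bar f$ is bounded, we may assume $g_i\leq u/2$. If $\one_i=1$, then $|Z_i|\leq2u$, and by \eqref{fb} the difference is at most
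\begin{align*}
C(g_i+|Z_i|)|Z_i|\leq C\bigl\{2|Z_i|^2+g_i(|Z_i|\wedge g_i)\bigr\}.
\end{align*}
If $\one_i=0$, then $|Z_i|>g_i$, and the difference equals $|f(G_i+I_i)|\leq Cg_i^2$. This proves \eqref{ri}.

Outside a negligible event, $g_i\leq n^\epsilon\sqrt h$. So \eqref{Smom} with $r=n^\epsilon\sqrt h$, for arbitrarily small $\epsilon$, gives
\begin{align*}
\E_{i-1}[g_i(|Z_i|\wedge g_i)]\prec h^{2-\beta_+/2}\leq Ch(h+u^{2-\beta}).
\end{align*}
Together with \eqref{Ssecond}, this yields $\E_{i-1}r_i\prec h\alpha_n$, and \eqref{key} follows.

Finally, for linear $\varphi$, the bounds \eqref{fb} and \eqref{ri} give $|V_i-V_i^\circ|\leq C(r_i+g_i|I_i|)$. Hence $\E|V_i-V_i^\circ|\prec h(\sqrt h+u^{2-\beta})$, which completes the proof. \qed
\end{document}
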